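# SHARP SMOOTHNESS THRESHOLDS FOR PRIMAL STABILITY UNDER ALL RIGHT-HAND SIDES IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dontchev–Rockafellar criterion for Lipschitz stability of saddle points has a primal half that does not involve the right-hand side. This paper determines how far one generic tilt of the objective stabilizes the primal solution for all right-hand sides at once. The setting is a convex-concave function of class $\mathcal C^s$, $s\ge2$, on a product of polytopes in $\mathbb R^n\times\mathbb R^m$. For almost every tilt, the primal half holds for all right-hand sides when $s\ge m+2$, whereas uniqueness needs only $s\ge m$. For $m<s<m+2$ the solution is Hölder stable at almost every tilt, uniformly over bounded sets of right-hand sides. The exponent in the tilt can be any number below $(s-m)/(3s+m-4)$, and the exponent in the right-hand side any number below $(s-m)/(4s-6)$, or below $1/2$ if $m=1$. Examples with one primal variable show that both thresholds and these bounds on the exponents are best possible in the range $s\ge2$.

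**Keywords.** Parametric convex optimization, saddle points, generic stability, Hölder exponents, quantitative Sard theorems

## 1. Introduction

A small random linear term in the objective is a standard remedy for degeneracy in convex optimization. In a parametric problem, however, the term is chosen once, and the right-hand side then varies over a continuum. This paper studies how much stability the remedy provides in that situation.

The framework is that of Dontchev and Rockafellar [1], with canonical perturbations.

**Assumption.** *Throughout, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are bounded polyhedra with nonempty interior. The function $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex-concave on $X\times Y$ and of class $\mathcal C^s$ for a real number $s\ge2$.*

For noninteger $s$ this means that the derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$. For a *tilt* $v\in\mathbb R^n$ and a *right-hand side* $u\in\mathbb R^m$, put
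$$L_{v,u}(x,y)=L(x,y)-\langle v,x\rangle+\langle u,y\rangle .$$
The primal problem is

$$\mathcal P(v,u)\qquad \text{minimize } f_{v,u}(x):=\max\nolimits_Y L_{v,u}(x,\cdot)\ \text{ over } x\in X .$$

Let $P(v,u)$ be its solution set. The set $S(v,u)$ of saddle points of $L_{v,u}$ is nonempty, and it is the product of $P(v,u)$ with the dual solution set.

At $(x,y)\in S(v,u)$, let $C_*=\nabla^2_{xx}L$, $B_*=-\nabla^2_{yy}L$, $A_*=-\nabla^2_{yx}L$, and
$$X_*=T_X(x)\cap(\nabla_xL-v)^\perp,\qquad Y_*=T_Y(y)\cap(\nabla_yL+u)^\perp .$$
By [1; Theorem 3.2], $S$ is single-valued and Lipschitz continuous near $(v,u)$ if and only if
$$\xi\in X_*-X_*,\quad C_*\xi=0,\quad A_*\xi\perp Y_*\cap-Y_*\quad\Longrightarrow\quad\xi=0,\tag{1.1}$$
$$\eta\in Y_*-Y_*,\quad B_*\eta=0,\quad A_*^T\eta\perp X_*\cap-X_*\quad\Longrightarrow\quad\eta=0.\tag{1.2}$$
The subspace $Y_*\cap-Y_*$ is the one parallel to the smallest face of $Y$ containing $y$. Hence $u$ does not appear in (1.1). This suggests the following properties of a tilt $v$.

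- It is *nonsingular* if (1.1) holds at every point of $S(v,u)$, for every $u$.
- It *gives uniqueness* if $P(v,u)$ is a singleton for every $u$.
- It has *growth order* $p>1$ if $f_{v,u}(x')\ge f_{v,u}(x)+c|x'-x|^p$ for $x\in P(v,u)$ and $x'\in X$.
- It has *tilt exponent* $\alpha>0$ if $|x'-x|\le C|v'-v|^\alpha$ for $v'\in\mathbb R^n$, $x\in P(v,u)$ and $x'\in P(v',u)$.
- It has *right-hand side exponent* $\beta>0$ if $|x'-x|\le C|u'-u|^\beta$ for $x\in P(v,u)$ and $x'\in P(v,u')$.

The last three estimates are required whenever $|u|,|u'|\le R$, for every $R$, with positive constants that may depend on $v$ and $R$. The last two combine into an estimate for joint perturbations.

For $m<s<m+2$ define
$$p_*=\frac{4(s-1)}{s-m},\qquad \alpha_*=\frac{s-m}{3s+m-4},\qquad \beta_*=\begin{cases}\dfrac{s-m}{4s-6}&\text{if }m\ge2,\\[2mm] 1/2&\text{if }m=1.\end{cases}\tag{1.3}$$
The table shows what is guaranteed for almost every $v$. Nothing in it depends on $n$.

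| Smoothness ($s\ge2$) | Uniqueness | Nonsingularity | Growth order | Tilt exponent | Right-hand side exponent |
|---|---|---|---|---|---|
| $s<m$ | no | no | none | none | none |
| $s=m$ | yes | no | none | none | none |
| $m<s<m+2$ | yes | no | all $p>p_*$ | all $\alpha<\alpha_*$ | all $\beta<\beta_*$ |
| $s\ge m+2$ | yes | yes | $2$ | $1$ | $1/2$ |

Sections 2 and 3 prove the positive entries. Section 4 establishes the negative entries and the sharpness of the exponents, by examples that fail on a whole interval of tilts. Whether the endpoint values in (1.3) are themselves guaranteed is not decided here.

The nearest classical result is that of Spingarn and Rockafellar [2], who apply Sard's theorem to $\mathcal C^n$ constraints and obtain independent active gradients for almost every right-hand side. After the primal and dual roles are exchanged, that concerns functions $L$ that are affine in $x$. For general $L$, Sard's theorem gives the last row of the table, which should be regarded as routine. In the genericity theorems of [3] and [4], the right-hand side is either fixed first or is itself generic. The difference between almost every parameter and every parameter is discussed for bilevel problems in [5].

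Geometrically, uniqueness for all $u$ concerns the boundary segments of a convex body that are parallel to a fixed subspace. These were studied without smoothness by Larman and Rogers [6] and by Pavlica and Zajíček [7], and no novelty is claimed for uniqueness alone when $m\le2$. The contribution here is the description of the range $m\le s<m+2$, where the criterion of [1] can fail for an interval of tilts although stability persists.

The upper bounds use Yomdin's method of polynomial approximation [8], [9]. They also use a volume argument in the tradition of cap coverings and Mahler volumes [10], [11]. The examples are anisotropic, convex-concave versions of Whitney's construction [12].

Exchanging the two variables gives the corresponding results for dual solutions, with $n$ in place of $m$. Unbounded polyhedra can be cut by large boxes, and the uniqueness and Hölder statements then apply to the saddle points in any bounded set.

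We first record some implications of a standard kind; cf. [13].

**Proposition 1.1** (relations among the properties).

(a) *A tilt has growth order $p$ if and only if it has tilt exponent $1/(p-1)$. It then has right-hand side exponent $1/p$.*

(b) *A nonsingular tilt has growth order 2.*

**Proof.** (a) Under growth, $x\in P(v,u)$ and $x'\in P(v',u)$ satisfy $c|x'-x|^p\le\langle v'-v,x'-x\rangle$, which gives the tilt exponent. The right-hand side exponent follows from $|f_{v,u}-f_{v,u'}|\le C|u-u'|$.

Conversely, assume tilt exponent $\alpha$ with constant $C$. Let $x''\in X$ with $d=|x''-x|>0$. Put $v'=v+t(x''-x)/d$, where $Ct^\alpha=d/2$. For $x'\in P(v',u)$,
$$f_{v,u}(x'')-f_{v,u}(x)\ge f_{v,u}(x'')-f_{v,u}(x')\ge\langle v'-v,x''-x'\rangle\ge td/2 .$$
This is growth of order $1+1/\alpha$.

(b) Use tildes for the objects associated with $\tilde L=L-\frac12|y|^2$. Then $(x,y)\in S(v,u)$ if and only if $(x,y)\in\tilde S(v,u+y)$. Condition (1.1) is unchanged, and (1.2) holds because $B_*+I$ is positive definite. By [1; Theorem 3.2] and compactness, $v$ has tilt exponent 1 for $\tilde L$, hence growth order 2. This passes to $L$, since $\tilde f_{v,u+y}\le f_{v,u}+\frac12|y|^2$ with equality at $x$. $\square$

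## 2. Flat Rectangles and Their Measure

Fix $R$ so large that $X$ lies in the ball of radius $R$ about the origin. Constants $C$ depend only on $L,X,Y,s,R$. The Lebesgue measure of a set $E$ is written $|E|$.

Call $(x,y)\in X\times Y$ an *$\varepsilon$-solution* for $(v,u)$ if
$$L_{v,u}(x,\tilde y)-|\tilde y-y|^2\le L_{v,u}(\tilde x,y)+\varepsilon\qquad\text{for all }(\tilde x,\tilde y)\in X\times Y.\tag{2.1}$$
Let $Z(\delta,\rho,\varepsilon)$ be the compact set of tilts $|v|\le R$ with the following property: for some $|u|\le R$ there is a rectangle $[x,x']\times[y,y']$ of $\varepsilon$-solutions with $|x-x'|\ge\delta$ and $|y-y'|\ge\rho$.

The aim is to bound $|Z(\delta,\rho,\varepsilon)|$. Two derivatives are gained over Sard's theorem for the following reason. The segment $[x,x']$ crosses two hyperplanes of a fixed grid, which removes one variable. The tilt along it is then a difference quotient of $L$, rather than a derivative of $L$.

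**Lemma 2.1** (Yomdin [8]; see also [9]). *Let $Q$ be a polynomial of degree at most $k$ on $\mathbb R^N$, and let $B$ be a ball of radius $r$. For $\gamma>0$, the set $\{Q(z)\mid z\in B,\ |\nabla Q(z)|\le\gamma\}$ can be covered by $C(N,k)$ intervals of length $\gamma r$.*

**Lemma 2.2** (nearly critical points). *Let $(a,y)$ and $(b,y)$ be $\varepsilon$-solutions for $(v,u)$, with $0<\varepsilon\le1$. Let $X',X''\subset X$ be polyhedra containing $a$ and $b$, respectively, and put*
$$H(\tilde a,\tilde b,\tilde y)=L_{v,u}(\tilde b,\tilde y)-L_{v,u}(\tilde a,\tilde y).$$
*There is a point $z^*\in X'\times X''\times Y$ within $C\sqrt\varepsilon$ of $(a,b,y)$ with $|H(z^*)|\le C\varepsilon$. Moreover, the gradient of $H$ at $z^*$ along the smallest face containing $z^*$ has norm at most $C\sqrt\varepsilon$.*

**Proof.** Write $\ell=L_{v,u}$. By (2.1), both $a$ and $b$ minimize $\ell(\cdot,y)$ to within $\varepsilon$. Let $a^*$ minimize $\ell(\cdot,y)+|\cdot-a|^2$ on $X'$. Then $|a^*-a|^2\le\varepsilon$ and $|\ell(a^*,y)-\ell(a,y)|\le\varepsilon$. The gradient of $\ell(\cdot,y)$ along the smallest face containing $a^*$ has norm at most $2\sqrt\varepsilon$. Define $b^*\in X''$ in the same way.

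Put $D_a=\ell(a,\cdot)-\ell(a,y)$ and $D_b=\ell(b,\cdot)-\ell(b,y)$. By (2.1), both are at most $\varepsilon+|\cdot-y|^2$ on $Y$. Let $y^*$ maximize $D_a+D_b-3|\cdot-y|^2$ on $Y$. Comparison with $y$ gives
$$|y^*-y|^2\le2\varepsilon,\qquad |D_a(y^*)|\le3\varepsilon,\qquad|D_b(y^*)|\le3\varepsilon .$$

Let $G$ be the smallest face of $Y$ containing $y^*$, and let $d_a,d_b$ be the gradients of $D_a,D_b$ at $y^*$ along $G$. Optimality gives $|d_a+d_b|\le C\sqrt\varepsilon$. For $\tilde y\in G$, the value of $D_a$ at $y^*+\sqrt\varepsilon(\tilde y-y^*)$ is at most $C\varepsilon$. Taylor's formula therefore gives $\langle d_a,\tilde y-y^*\rangle\le C\sqrt\varepsilon$, and likewise for $d_b$. The bound on $d_a+d_b$ makes these estimates two-sided. Since $G-G$ contains a relative ball about the origin, and $Y$ has finitely many faces, it follows that $|d_a|+|d_b|\le C\sqrt\varepsilon$.

Take $z^*=(a^*,b^*,y^*)$. The gradient bound follows from the Lipschitz continuity of $\nabla L$. The value bound follows from
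$$\ell(a^*,y^*)=\ell(a^*,y)+D_a(y^*)+O(\varepsilon)=\ell(a,y)+O(\varepsilon),$$
the same relation for $b$, and $|\ell(a,y)-\ell(b,y)|\le\varepsilon$. $\square$

The next lemma keeps $n$ out of the exponents. A mean-square bound is needed because pairs $(a,b)$ will have to be counted.

**Lemma 2.3** (mean-square covering). *Let $F$ be continuous and convex on a nonempty compact convex set $\Omega\subset\mathbb R^d$ contained in the ball of radius $R$. For $0<r\le1$, let $K(w)$ be the set of points minimizing $F-\langle w,\cdot\rangle$ on $\Omega$ to within $9r^2$. For $|w|\le R$, the set $K(w)$ can be covered by at most $N(w)$ balls of radius $r$ centered in it, where $N$ is measurable and*
$$\int_{|w|\le R}N(w)^2\,dw\le C(d,R).$$

**Proof.** Define
$$\hat F(z)=\min\{F(a)+|z-a|^2\mid a\in\Omega,\ |z-a|\le R+1\}.$$
This is a closed convex function whose domain $\hat\Omega$ has measure at most $C(d,R)$. Put $\eta=10r^2$. Let $\hat K(w)$ be the set of $\eta$-minimizers of $\hat F-\langle w,\cdot\rangle$, and let $D(z)=\{w\mid z\in\hat K(w)\}$.

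For $|w|\le R$, completing the square shows that $\hat K(w)$ contains the $r$-neighborhood of $K(w)+w/2$. A maximal $r$-separated subset of $K(w)$ therefore has at most $N(w):=C(d)r^{-d}|\hat K(w)|$ points.

By John's theorem, $\hat K(w)$ contains an ellipsoid $c+E$, with $E$ centered at the origin, such that $|\hat K(w)|\le d^d|E|$. Let $z\in c+\frac12E$, $h\in\frac12E$ and $w'\in D(z)$. Since $z+h\in\hat K(w)$ and $z\in\hat K(w')$,
$$\langle w',h\rangle-\eta\le\hat F(z+h)-\hat F(z)\le\langle w,h\rangle+\eta .$$
Thus $D(z)\subset w+4\eta E^\circ$, where $E^\circ$ is the polar ellipsoid, and so $|D(z)|\le C(d)\eta^d/|E|$. Integration over $z\in c+\frac12E$ yields
$$|\hat K(w)|^2\le C(d)\,\eta^d\int_{\hat K(w)}\frac{dz}{|D(z)|}.$$
By Tonelli's theorem, the integral of the right side in $w$ is at most $C(d)\eta^d|\hat\Omega|$. Since $\eta^d=10^dr^{2d}$, the claim follows. $\square$

Put $e(r)=r^{\lfloor s\rfloor-1}\omega(r)$, where $\omega$ is the modulus of continuity of the derivatives of $L$ of order $\lfloor s\rfloor$ on a sufficiently large ball. Then $e(r)\le Cr^{s-1}$, and $e(r)=o(r^{s-1})$ when $s$ is an integer.

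**Theorem 2.4** (measure estimate). *For $0<\delta\le1$, $\rho\ge0$, $0<r\le1$ and $0<\varepsilon\le r^2$,*
$$|Z(\delta,\rho,\varepsilon)|\le C\,\delta^{-2}\,r^{1-m}\big(\sqrt\varepsilon+e(r)\big)\,\frac r{r+\rho}.\tag{2.2}$$

**Proof.** Let $\tau=\delta/(2\sqrt n)$. A segment in $X$ of length at least $\delta$ meets two slices
$$X'=X\cap\{x_i=t\},\qquad X''=X\cap\{x_i=t+\tau\}$$
for some coordinate $i$ and some $t\in\tau\mathbb Z$. At most $C/\delta$ pairs $(i,t)$ occur.

For $q\in(r/\sqrt m)\mathbb Z^m$, let $Z_{i,t,q}$ be the compact set of tilts $|v|\le R$ for which there exist $|u|\le R$ and $\varepsilon$-solutions $(a,y)$, $(b,y)$ with
$$a\in X',\qquad b\in X'',\qquad|y+u/8-q|\le r .$$
At most $Cr^{-m}$ lattice points $q$ occur. As $y$ runs along the dual side of a rectangle, we see that each $v\in Z(\delta,\rho,\varepsilon)$ belongs to at least $(r+\rho)/(3r)$ of these sets. It therefore suffices to prove
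$$|Z_{i,t,q}|\le C\delta^{-1}r\big(\sqrt\varepsilon+e(r)\big).\tag{2.3}$$

Fix $i,t,q$ and define
$$F(x)=\max_{\tilde y\in Y}\{L(x,\tilde y)-4|\tilde y-q|^2\}.$$
This function is continuous and convex on $X$. By strong concavity, the maximizer $\hat y(x)$ is unique and Lipschitz in $x$ with constant at most $C$.

Take $v,u,a,b,y$ as above, and put $q'=q-u/8$ and $\mu=\min_XL_{v,u}(\cdot,y)$. Up to a constant, $F(x)-\langle v,x\rangle$ is the maximum over $\tilde y\in Y$ of
$$L_{v,u}(x,\tilde y)-4|\tilde y-q'|^2,$$
with the same maximizer. Since $|y-q'|\le r$, this expression is at least $\mu-4r^2$ at $\tilde y=y$, for every $x$. For $x=a$ or $x=b$, (2.1) bounds it above by $\mu+5r^2-|\tilde y-y|^2$. Consequently $a$ and $b$ minimize $F-\langle v,\cdot\rangle$ to within $9r^2$, and $|\hat y(a)-y|\le3r$.

Let $w$ be $v$ with its $i$th coordinate replaced by zero. Apply Lemma 2.3 to $F$ on each slice, with $d=n-1$, to obtain functions $N'$ and $N''$. (For $n=1$, take both equal to 1.) The triple $(a,b,y)$, together with the point $z^*$ of Lemma 2.2, lies in one of at most $N'(w)N''(w)$ balls of radius $Cr$. These balls depend on $w$, but not on $v_i$ or $u$.

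On $X'\times X''\times Y$ we have $H=H_w-\tau v_i$, where
$$H_w(\tilde a,\tilde b,\tilde y)=L(\tilde b,\tilde y)-L(\tilde a,\tilde y)-\langle w,\tilde b-\tilde a\rangle .$$
On each ball, replace $H_w$ by its Taylor polynomial of degree $\lfloor s\rfloor$. The error is at most $Ce(r)$ in the gradient and $Cre(r)$ in the value. Apply Lemma 2.1 on the affine hull of each face of $X'\times X''\times Y$. The number of faces is bounded independently of $t$ and $\tau$.

By Lemma 2.2 and $\varepsilon\le r\sqrt\varepsilon$, each ball confines $\tau v_i$ to $C$ intervals of length $Cr(\sqrt\varepsilon+e(r))$. The section of $Z_{i,t,q}$ over $w$ thus has length at most
$$C\delta^{-1}N'(w)N''(w)\,r\big(\sqrt\varepsilon+e(r)\big).$$
Integration in $w$, with the Cauchy–Schwarz inequality and Lemma 2.3, proves (2.3). $\square$

## 3. Uniqueness and Hölder Stability in Perturbations

It is enough to prove each statement for a fixed $R$, since the exceptional null sets can be united over integer values of $R$. We will use the following consequence of the convexity of $f_{v,u}$. If $(x,y)\in S(v,u)$ and $x'\in X$, then
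$$f_{v,u}(x')\le f_{v,u}(x)+\varepsilon\quad\Longrightarrow\quad[x,x']\times\{y\}\text{ consists of $\varepsilon$-solutions}.\tag{3.1}$$

**Theorem 3.1** (simultaneous uniqueness). *If $s\ge m$, almost every tilt $v$ gives uniqueness. For such $v$, the primal solution is a continuous function of $u\in\mathbb R^m$.*

**Proof.** Suppose $|v|\le R$ and $\operatorname{diam}P(v,u)\ge\delta$ for some $|u|\le R$. By (3.1), $v\in Z(\delta,0,\varepsilon)$ for every $\varepsilon>0$. By (2.2), such tilts have measure at most $C\delta^{-2}r^{1-m}e(r)$. This tends to zero with $r$, also in the integer case $s=m$. Now let $\delta\to0$ along a sequence. Continuity follows because $P$ has closed graph and $X$ is compact. $\square$

**Theorem 3.2** (Hölder stability). *If $m<s<m+2$, almost every tilt has every growth order $p>p_*$, every tilt exponent $\alpha<\alpha_*$, and every right-hand side exponent $\beta<\beta_*$.*

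**Proof.** It suffices to treat one exponent at a time. Let $p>p_*$, and take $\delta=2^{-j}$, $\varepsilon=\delta^p$ and $r=\varepsilon^{1/(2s-2)}$. Since $s\ge2$, we have $\varepsilon\le r^2$, and (2.2) gives
$$|Z(\delta,0,\delta^p)|\le C\delta^{-2}r^{s-m}=C\delta^{2p/p_*-2}.$$
This is summable in $j$. By the Borel–Cantelli lemma and (3.1), for almost every $v$ and all large $j$,
$$|u|\le R,\quad x\in P(v,u),\quad|x'-x|\ge2^{-j}\quad\Longrightarrow\quad f_{v,u}(x')>f_{v,u}(x)+2^{-jp}.$$
Since $X$ is bounded, this is growth of order $p$. Proposition 1.1(a) gives the tilt exponents, because $\alpha_*=1/(p_*-1)$.

The right-hand side exponent requires the last factor in (2.2). Let $(x,y)\in S(v,u)$ and $(x',y')\in S(v,u')$, with $|u-u'|\le\Delta$ and $|y-y'|=\rho$. Write $\ell=L_{v,u}$, $\mu=\ell(x,y)$ and $\mu'=\ell(x',y')$. The saddle point inequalities give
$$\ell(x,\tilde y)\le\mu\le\ell(\tilde x,y),\qquad \ell(x',\tilde y)-\Delta|\tilde y-y'|\le\mu'\le\ell(\tilde x,y')$$
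for all $(\tilde x,\tilde y)\in X\times Y$. In particular, $\mu-\Delta\rho\le\mu'\le\mu$. For $a\in[x,x']$ and $\bar y\in[y,y']$, concavity and convexity now yield
$$\ell(\tilde x,\bar y)\ge\mu-\Delta\rho,\qquad \ell(a,\tilde y)\le\mu+\Delta\rho+\Delta^2+|\tilde y-\bar y|^2 .$$
Hence $[x,x']\times[y,y']$ consists of $(2\Delta\rho+\Delta^2)$-solutions.

Put $\beta_0=(s-m)/(4s-6)$ and let $0<\beta<\beta_0$. Take
$$\Delta=2^{-j},\qquad\delta=\Delta^\beta,\qquad r_0=\Delta^{1/(2s-3)}\ge\Delta .$$
If $|x-x'|\ge\delta$, then $v$ lies either in $Z(\delta,0,5\Delta r_0)$ or in one of the $O(j)$ sets $Z(\delta,t,5\Delta t)$ with $t=2^ir_0\le\operatorname{diam}Y$, $i\ge0$. For large $j$, apply (2.2) to each of them with $r=\varepsilon^{1/(2s-2)}$.

The first set has measure at most $C\delta^{-2}r_0^{s-m}$. Each of the others has measure at most
$$C\delta^{-2}\frac{(\Delta t)^\theta}{t},\qquad\theta=\frac{s-m+1}{2s-2}\le1 .$$
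This is largest at $t=r_0$, where it again equals $C\delta^{-2}r_0^{s-m}$. The total is at most $Cj\Delta^{2(\beta_0-\beta)}$, which is summable. The Borel–Cantelli lemma gives right-hand side exponent $\beta$ for almost every $v$.

For $m\ge2$ we have $\beta_0=\beta_*$. For $m=1$, apply the same argument with $s=2$, for which $\beta_0=1/2$. $\square$

**Theorem 3.3** (simultaneous nonsingularity). *If $s\ge m+2$, almost every tilt is nonsingular and has growth order 2, tilt exponent 1 and right-hand side exponent $1/2$.*

**Proof.** For faces $F$ of $X$ and $G$ of $Y$, with parallel subspaces $\operatorname{lin}F$ and $\operatorname{lin}G$, consider the mapping
$$(x,\nu,y)\mapsto\nabla_xL(x,y)+\nu\qquad\text{on }\operatorname{aff}F\times(\operatorname{lin}F)^\perp\times\operatorname{aff}G .$$
It is a $\mathcal C^{m+1}$ mapping from a space of dimension at most $n+m$ into $\mathbb R^n$. By Sard's theorem [14], almost every $v$ is a regular value of all these finitely many mappings.

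Take such a $v$, any $u$, and $(x,y)\in S(v,u)$. Then $\nu=v-\nabla_xL(x,y)$ is normal to $X$ at $x$. Let $F$ be the face on which $\langle\nu,\cdot\rangle$ is maximal, and let $G$ be the smallest face containing $y$. We have $X_*-X_*=\operatorname{lin}F$ and $Y_*\cap-Y_*=\operatorname{lin}G$. A vector satisfying the premises of (1.1) is therefore orthogonal to the range of the derivative at $(x,\nu,y)$, so it vanishes. The remaining assertions follow from Proposition 1.1. $\square$

## 4. Sharpness of the Thresholds and Exponents

All the examples have $n=1$ and $Y=[0,1]^m$, and all but the last have $X=[0,1]$. The main construction uses nested boxes that shrink faster in $y$ than in $x$.

Fix $\Xi,\Theta\in\mathcal C_c^\infty(0,1)$ with
$$|\Xi|\le1,\qquad\Xi'=1\text{ on }[\tfrac15,\tfrac45],\qquad\Theta\ge4|\Xi''|,\qquad\Theta=0\text{ on }[\tfrac14,\tfrac34].$$
Fix also an integer $K\ge2\int\Theta$. Suppose $m\le s<m+2$, and choose
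$$\frac{s-m}2<\kappa<1,\qquad r>0\text{ small},\qquad\delta=r^\kappa .$$
Put
$$N=\Big\lfloor\frac1{4\delta}\Big\rfloor,\qquad J=\Big\lfloor\frac1{8r}\Big\rfloor,\qquad N'=\Big\lfloor\frac{J^m}K\Big\rfloor,\qquad\lambda=\frac1{KNN'},\qquad\gamma=\frac{\lambda\delta}r .$$
For small $r$, and with $C_0$ independent of $r$,
$$\lambda\le C_0\delta r^m,\qquad\lambda\delta<r^s,\qquad N\lambda\le\tfrac12 .\tag{4.1}$$
Multiply $\Theta$ by a factor at least 1 so that $\int\Theta=K(1-N\lambda)$.

On the $x$-axis, the level-0 interval $[0,1]$ has as children $N$ consecutive intervals of length $\delta$ in $[\frac12,\frac34]$. Its *free zone* is $[\frac14,\frac12]$. On each $y$-axis, the children of $[0,1]$ are $J$ disjoint closed intervals $T_1,\dots,T_J\subset[\frac12,\frac34]$ of length $r$. Repeating these patterns by rescaling defines the level-$j$ intervals, of lengths $\delta^j$ and $r^j$, and the free zones of the $x$-intervals. A level-$j$ *cube* is a product of $m$ level-$j$ $y$-intervals.

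For a function $h$ supported in the unit interval or cube, $h_{[j]}$ denotes the sum of its copies on all level-$j$ intervals or cubes of the relevant variable. Only the argument is rescaled.

Let $T_0=[0.1,0.3]$. Choose smooth functions $\varphi_0,\dots,\varphi_J$ with values in $[0,1]$ and disjoint compact supports in $(0,1)$. Require that $\varphi_l=1$ near $T_l$ and that $\operatorname{supp}\varphi_0\subset(0,0.4)$. To each $\iota\in\{1,\dots,J\}^m$ assign a number
$$c_\iota\in\{\lambda(k+KNk')\mid k=0,\dots,K-1,\ \ k'=0,\dots,N'-1\},$$
using every such number at least once. Define
$$\psi(\eta)=(10\eta_1-\tfrac32)\prod_i\varphi_0(\eta_i)+\sum_\iota c_\iota\prod_i\varphi_{\iota_i}(\eta_i),$$
so that $|\psi|\le3$. Finally, let
$$L_0(x,y)=\Phi(x)+\sum_{j\ge0}(\lambda\delta)^j\,\Xi_{[j]}(x)\,\psi_{[j]}(y),\qquad\Phi''=\sum_{j\ge0}(\lambda/\delta)^j\,\Theta_{[j]},\tag{4.2}$$
with $\Phi(0)=\Phi'(0)=0$.

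**Lemma 4.1** (prescribed slopes at all fine levels). *The function $L_0$ is of class $\mathcal C^s$ and convex in $x$. There is an interval $V$ of length $1/2$ with the following property. For every $v\in V$ and all large $j$, there are a level-$j$ $x$-interval $I$ and a point $y$ in a level-$j$ cube such that $\partial_xL_0(\cdot,y)=v$ on the free zone of $I$. The rescaled position $\eta$ of $y$ in its cube has $\eta_1\in[0.15,0.25]$ and $\eta_i=0.2$ for $i>1$.*

**Proof.** Since $r\le\delta$, the derivatives of order $i$ of the $j$th product term in (4.2) are $O((\lambda\delta r^{-i})^j)$. By interpolation, its $\mathcal C^s$ norm is $O((\lambda\delta r^{-s})^j)$. The same bound holds for the $\mathcal C^{s-2}$ norm of the $j$th term of $\Phi''$. Both series converge by (4.1). Convexity in $x$ follows level by level from $\Theta\ge4|\Xi''|$.

The increase of $\Phi'$ across a level-$i$ interval is
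$$\lambda^i\Big(\int\Theta\Big)\sum_{h\ge0}(N\lambda)^h=K\lambda^i .$$
Its increase from the left endpoint to the free zone is $M_1\lambda^i$, where $M_1=\int_0^{1/4}\Theta$.

Let $I$ be reached by choosing the children numbered $l_0,\dots,l_{j-1}\in\{0,\dots,N-1\}$, counted from the left. On its free zone, and for $y$ in a level-$j$ cube,
$$\partial_xL_0=M_1\sum_{i\le j}\lambda^i+\sum_{i<j}\lambda^{i+1}(k_i+Kl_i+KNk_i')+\lambda^j\psi(\eta).\tag{4.3}$$
Here $k_i$ and $k_i'$ are determined by the ancestors of the cube. The integers $k_i+Kl_i+KNk_i'$ run independently through all digits in base $1/\lambda$. At the positions $\eta$ in the statement, $\psi(\eta)$ runs through $[0,1]$. The last two terms of (4.3) therefore take every value in $[0,1]$, and we may take $V=M_1/(1-\lambda)+[0,\frac12]$. $\square$

**Example 4.2** (growth order, tilt exponent and nonsingularity). *Let $m\le s<m+2$ and $1<p<p_*$, with $p_*=\infty$ when $s=m$. There is an $L\in\mathcal C^s$, strongly concave in $y$, for which no tilt in an interval $V$ has growth order $p$ or tilt exponent $1/(p-1)$. For the choice $p=2$, no tilt in $V$ is nonsingular.*

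**Detail.** Take $L=L_0-M|y|^2$, with $M$ so large that $L+|y|^2$ is concave in $y$. Let $v\in V$, and take $I$ and $y$ from Lemma 4.1. Let $x<x'$ be the endpoints of the free zone, and put $u=-\nabla_yL(x,y)$. These vectors $u$ are bounded, and $(x,y)\in S(v,u)$. By (4.3),
$$L_{v,u}(x',y)=L_{v,u}(x,y),\qquad|\nabla_yL_{v,u}(x',y)|=10(\lambda/r)^j(x'-x)=\tfrac52\gamma^j .$$
Strong concavity gives
$$f_{v,u}(x')-f_{v,u}(x)\le2\gamma^{2j},\qquad\text{while}\qquad x'-x=\delta^j/4 .$$

By (4.1), $\gamma^2\le C_0^2\,\delta^{4+2(m-1)/\kappa}$. As $\kappa\downarrow(s-m)/2$, the exponent tends to $p_*$. We can thus choose $\kappa$, and then $r$, so that $\gamma^2<\delta^p$. Letting $j\to\infty$ excludes growth of order $p$. The other assertions follow from Proposition 1.1, since $p_*\ge4$. $\square$

**Example 4.3** (right-hand side exponent). *Let $2\le m\le s<m+2$ and $\beta>(s-m)/(4s-6)$. There is an $L\in\mathcal C^s$ for which no tilt in an interval $V$ has right-hand side exponent $\beta$.*

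**Detail.** This time the concavity in $y_m$ is kept very weak near the points of Lemma 4.1. Choose $\chi,\pi\in\mathcal C_c^\infty(0.1,0.3)$ with
$$|\chi|\le1,\qquad\chi(0.2)=0,\qquad\max\chi=1,\qquad\pi\ge|\chi''| .$$
Choose a nonnegative $\zeta\in\mathcal C_c^\infty(0,1)$ that vanishes on $T_0,\dots,T_J$ and equals 1 on the supports of all the derivatives $\varphi_l'$. Put
$$L=L_0+\sum_j\gamma^{2j}\,\Xi_{[j]}(x)\,\chi_{[j]}(y_m)-M\sum_{i<m}y_i^2-\Gamma(y_m),$$
$$\Gamma''=\sum_jr^{-2j}\big(M'(\lambda\delta)^j\zeta_{[j]}+\gamma^{2j}\pi_{[j]}\big).$$
By (4.1), $\gamma^2/(\lambda\delta)=\gamma/r=\lambda\delta/r^2<1$. Hence $L\in\mathcal C^s$, as in Lemma 4.1. It is convex in $x$ because $|\psi|+|\chi|\le4$.

Wherever $\zeta(\eta_m)\ne1$, the last row and column of $\nabla^2\psi(\eta)$ vanish. For large $M'$ we therefore have
$$\pm\nabla^2\psi(\eta)\preceq M'\operatorname{diag}(1,\dots,1,\zeta(\eta_m)).$$
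Together with $\pi\ge|\chi''|$, this makes $L$ concave in $y$ as soon as $M\ge M'\sum_j(\lambda\delta/r^2)^j$. Take also $M\ge10$.

Let $v\in V$, and consider the interval and cube of Lemma 4.1, in rescaled coordinates $\xi\in[\frac14,\frac12]$ and $\eta\in T_0^m$. There every $\zeta_{[i]}$ vanishes, as do $\chi_{[i]}$ and $\pi_{[i]}$ for $i\ne j$. Thus
$$\begin{aligned}
\partial_xL&=\text{const}+10\lambda^j\eta_1+(\gamma^2/\delta)^j\chi(\eta_m),\\
\partial_{y_1}L&=10\gamma^j\,\Xi(\xi)-2My_1,\\
\partial_{y_i}L&=-2My_i\qquad(1<i<m),\\
\partial_{y_m}L&=\text{const}+O\big((\gamma^2/r)^j\big).
\end{aligned}$$

Start at $\xi=\frac12$ and the position $\eta$ of Lemma 4.1, where $\partial_xL=v$. Obtain a second point by three changes:

- move $\eta_m$ to a point where $\chi=10/M$;
- decrease $\eta_1$ by $(\gamma/r)^j/M$;
- decrease $\xi$ by $1/5$.

For large $j$ the second point is in the same region. The first two changes cancel in $\partial_xL$, and the last two cancel in $\partial_{y_1}L$. Both points are therefore saddle points for the tilt $v$. Their right-hand sides $-\nabla_yL$ are bounded and differ by $O((\gamma^2/r)^j)$, whereas their primal components differ by $\delta^j/5$.

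Finally, $\gamma^2/r\le C_0^2\,\delta^{4+(2m-3)/\kappa}$. As $\kappa\downarrow(s-m)/2$, the exponent tends to $(4s-6)/(s-m)$, read as $\infty$ when $s=m$. We can thus choose $\kappa$ and $r$ so that $(\gamma^2/r)^\beta<\delta$, which excludes the exponent $\beta$. $\square$

**Example 4.4** (nonuniqueness). *For $2\le s<m$ there is an $L\in\mathcal C^s$, strongly concave in $y$, for which no tilt in $[0,1]$ gives uniqueness.*

**Detail.** Form $\psi$ as above with $K=N=1$, so that $\lambda=J^{-m}<r^s$ for small $r$. Then $h=\sum_j\lambda^j\psi_{[j]}$ is a $\mathcal C^s$ function of Whitney's type. On the set of points that lie in cubes of every level, $\nabla h=0$ and $h$ takes all values in $[0,1]$.

Let $L=xh(y)-M|y|^2$ with $M$ large. For any such point $y$, the set $S(h(y),2My)$ contains $[0,1]\times\{y\}$. $\square$

In the last row of the table, the growth order and the tilt exponent cannot be improved even for $L=x^2$. The right-hand side exponent cannot be improved either.

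**Example 4.5** (smooth data). *For every $m$ there is an $L\in\mathcal C^\infty$, strongly convex in $x$, for which no tilt in $[-1,1]$ has a right-hand side exponent greater than $1/2$.*

**Detail.** Let $X=[-4,4]$, $\epsilon_j=2^{-j^2}$, and
$$L=\tfrac12x^2+x\,a(y_1)-b(y_1),$$
$$a(t)=\sum_{j\ge1}\epsilon_j\,\Xi(2^jt-1),\qquad b''(t)=\sum_{j\ge1}\epsilon_j4^j\,\Theta(2^jt-1).$$
This function is smooth, and it is concave in $y$ because $\Theta\ge4|\Xi''|$.

For $y_1\in2^{-j}[\frac54,\frac74]$, the derivative $b'$ is constant and $a'=2^j\epsilon_j$. The point $x=v-a(y_1)$ solves $\mathcal P(v,u)$ for $u=(b'-xa',0,\dots,0)$. Across this interval $x$ changes by $\epsilon_j/2$, while $u$ changes by only $2^j\epsilon_j^2/2$. Letting $j\to\infty$ excludes every $\beta>1/2$. $\square$

Example 4.5 also shows that $\beta_*=1/2$ is sharp for $m=1$, which completes the table. Under the smoothness assumed in [1], the results take the following form.

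**Corollary 4.6** ($\mathcal C^2$ data). *Consider the class of all data satisfying the Assumption with $s=2$.*

(a) *For $m=1$, almost every tilt has all tilt exponents below $1/3$ and all right-hand side exponents below $1/2$. Neither bound can be raised.*

(b) *For $m=2$, almost every tilt gives uniqueness, but no positive exponent of either kind is valid throughout the class.*

(c) *For $m\ge3$, uniqueness can fail for every tilt in an interval.*

**Proof.** Apply Theorems 3.1 and 3.2 and Examples 4.2–4.5 with $s=2$. $\square$

## References

1. A. L. Dontchev and R. T. Rockafellar, "Primal-dual solution perturbations in convex optimization," Set-Valued Analysis 9 (2001), 49–65.
2. J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," Math. of Operations Research 4 (1979), 425–430.
3. D. Drusvyatskiy and A. S. Lewis, "Generic nondegeneracy in convex optimization," Proc. Amer. Math. Soc. 139 (2011), 2519–2527.
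4. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," SIAM J. Optimization 26 (2016), 513–534.
5. X. Jiang, C. He, M. Hong and S. Zhang, "On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem," arXiv:2605.14409 (2026).
6. D. G. Larman and C. A. Rogers, "Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body," Proc. London Math. Soc. (3) 23 (1971), 683–698.
7. D. Pavlica and L. Zajíček, "On the directions of segments and $r$-dimensional balls on a convex surface," J. Convex Analysis 14 (2007), 149–167.
8. Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," Math. Annalen 264 (1983), 495–515.
9. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.
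10. G. Ewald, D. G. Larman and C. A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space," Mathematika 17 (1970), 1–20.
11. S. Arya, G. D. da Fonseca and D. M. Mount, "Polytope approximation and the Mahler volume," in *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.
12. H. Whitney, "A function not constant on a connected set of critical points," Duke Math. J. 1 (1935), 514–517.
13. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.
14. A. Sard, "The measure of the critical values of differentiable maps," Bull. Amer. Math. Soc. 48 (1942), 883–890.
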